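# What Shared Hessians Disclose in Federated Transfer Learning: A Sharp Formula for Genotype Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated transfer learning algorithm of Li, Cai and Duan, each site sends gradients and Hessians separately for each population. We determine which part of a patient's genotype these messages disclose. Our setting allows unequal allele frequencies, linkage disequilibrium within blocks, several rounds of a generalized linear model, and added Gaussian noise. The information in the messages is given, to first order, by an explicit one-dimensional minimization. Its minimizer splits every record into a linear projection that is almost completely disclosed and a remainder about which almost nothing more is learned. As a site's sample from a population shrinks, rare variants and contrasts between linked variants are disclosed first. Comparing the entropy of the data with the capacity of the messages can therefore give the wrong threshold, and we characterize exactly when it gives the right one.

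## 1 Introduction

### 1.1 Motivation

Li, Cai and Duan (2021) improve genetic risk prediction in an underrepresented population by combining data across populations and healthcare sites. Individual records stay at the sites. In their Algorithm 1, a site instead transmits a gradient and a full Hessian for each population, at each of $T$ sparse iterates.

Each message thus summarizes one *cell*, consisting of the patients from one population at one site. The cells of the underrepresented population tend to be the smallest. In their application, Li, Cai and Duan omit cells of fewer than 20 patients for privacy reasons. This raises a question about the cells that remain: **which part of a patient's genotype can be read from the messages?**

A counting argument suggests an answer. Suppose that a cell has $n$ patients and $p$ variants, with entropy $\bar h$ per variant, and that a Hessian entry carries $\mathcal C$ nats over all rounds. Equating $np\bar h$ with $p^2\mathcal C/2$ predicts disclosure precisely when
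$$n<p\,\mathcal C/(2\bar h).\tag{1}$$
The entries, however, are dependent quadratic functions of the same unknown matrix. Moreover, variants differ in allele frequency and are correlated through linkage disequilibrium (LD). We show that (1) can fail in both directions, and we find the rule that replaces it.

### 1.2 Related Work

Allele frequencies can reveal whether a person with known genotype took part in a study (Homer et al., 2008). Reconstruction from pairwise statistics was demonstrated by Wang et al. (2009), and Zhou et al. (2011) assessed its risk by counting arguments of the type (1). Closest to our setting, Hanada, Shimokawa and Maruo (2026) reconstruct small binary data sets from federated Gram matrices by integer programming and study added noise by simulation. These works do not establish an asymptotic disclosure threshold. The linear reconstruction attacks of Dinur and Nissim (2003) and Kasiviswanathan, Rudelson and Smith (2013) recover one unknown column from known linear measurements. Here all columns are unknown.

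The problem is also one of discrete matrix factorization. Kueng and Tropp (2019) recover binary factors when $n=O(\sqrt p)$, and Chen et al. (2021) treat sparse factors of full rank, which requires $n\le p$. Our thresholds lie at $n\gg p$, where the column space is uninformative. For $n\asymp p$ and i.i.d. entries, Barbier et al. (2024) give numerical and statistical-physics evidence for a factorization transition. Niles-Weed and Zadik (2021) study all-or-nothing transitions under independent random measurements, which a Hessian does not provide.

### 1.3 Contributions and main results

We compute the information that the messages carry about a cell (Theorem 3.1) and identify the disclosed part of each record (Theorem 3.2). For i.i.d. variants the answer agrees with (1). In general there is an intermediate range of cell sizes in which only the linear combinations of lowest entropy are disclosed. We also quantify the cost of additional rounds and the protection given by noise.

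The main difficulty is the lower bound on information. We divide the capacity of each Hessian entry between its two variants, and then add variants and patients in proportion. The leading digits of a new entry draw their randomness from the new variant. The trailing digits draw theirs from the remaining uncertainty about the old variant. If that uncertainty is missing, newly added patients are correspondingly more exposed, and the two effects cancel.

The argument borrows from leftover hashing (Impagliazzo, Levin and Luby, 1989), rate splitting (Rimoldi and Urbanke, 1996), and cavity methods with two growing dimensions (Barbier, Ko and Rahman, 2024).

## 2 Method

### 2.1 Problem set-up and notation

A cell contains i.i.d. records $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ with genotypes $x_i\in\{0,1,2\}^p$. With $\bar x_i=(1,x_i)$, its negative log-likelihood is
$$L(b)=\sum_{i\le n}\{\psi(\bar x_i^\top b)-y_i\bar x_i^\top b\}.$$
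Given iterates $b_1,\dots,b_T$, define $w_i=(\ddot\psi(\bar x_i^\top b_t))_{t\le T}$, so that $\nabla^2L(b_t)=\sum_iw_{it}\bar x_i\bar x_i^\top$. The *transcript* is
$$\mathcal T=\mathcal T_n=\{\nabla L(b_t)+\sigma e_t,\ \nabla^2L(b_t)+\sigma N_t\}_{t\le T}.$$
Here $e_t$ is standard Gaussian, and $N_t$ is symmetric Gaussian with variance 1 off the diagonal and 2 on it. All noises are independent. Exact messages disclose at least as much as noisy ones.

We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information, both in nats. Limits are taken as $p\to\infty$, and $c,C$ denote positive constants.

### 2.2 Capacity and the entropy spectrum

Let $\Sigma=\mathbb E[w_1w_1^\top]$. The iterates and the noise enter our results only through
$$\mathcal C(r)=\tfrac12\log\det(I_T+r\Sigma/\sigma^2),\qquad \mathcal C=\mathcal C(n).$$

Suppose that the variants form independent LD blocks. For a block $J$, let $\Pi_V$ denote orthogonal projection onto $V\subset\mathbb R^J$, and put
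$$e_J(k)=\min_{\dim V=k}H(\Pi_Vx_J),\qquad k=0,\dots,|J|.$$
The *slopes* of $J$ are the $|J|$ increments of the greatest convex minorant of $e_J$. Pooling and sorting the slopes of all blocks gives the *entropy spectrum* $h_1\le\dots\le h_p$. For independent variants these are the marginal entropies.

### 2.3 Coordinates for a record

The next lemma is an entropy version of the filtration of Harder and Narasimhan (1975). All proofs are in the Appendix.

**Lemma 2.1 (Layers).** *Suppose that $|J|\le d$ and that every genotype pattern on $J$ has probability at least $\pi_0>0$. There is an orthonormal basis of $\mathbb R^J$, from a finite list depending only on $d$, whose coordinates $z$ split into consecutive groups $g$, called layers, with the following properties.*

*(a) $H(z_g\mid z_{<g})=|g|h_g$, where the $h_g$ are nondecreasing and lie in $[c,C]$. Repeating each $h_g$ exactly $|g|$ times gives the slopes of $J$.*

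*(b) $H(z_g\mid z_g\bmod U,\ z_{<g})\le h_g\dim U$ for every subspace $U\subset\mathbb R^g$.*

*(c) $\operatorname{Cov}(z)\succeq cI$. For each coordinate $j$ there is a value $v_j$ with $\mathbb P(z_{<j}=v_j)\ge\pi_0$ and $\operatorname{Var}(z_j\mid z_{<j}=v_j)\ge c$.*

*The constants depend only on $d$ and $\pi_0$.*

Order all layers by slope, preserving their order within each block, and number the coordinates accordingly. For $\kappa\in[0,1]$, let $z_i^{(\kappa)}$ consist of those layers of record $i$ that lie within the first $\kappa p$ coordinates. Write $Z^{(\kappa)}=(z_i^{(\kappa)})_{i\le n}$. For independent variants in Hardy–Weinberg equilibrium, $z_i^{(\kappa)}$ lists the genotypes at the rarest fraction $\kappa$ of the variants.

## 3 Theoretical guarantees

**Condition 3.1 (Design).** The variants form independent blocks satisfying the assumptions of Lemma 2.1, with $d$ and $\pi_0$ fixed. The empirical distribution of $h_1,\dots,h_p$ converges to a law with quantile function $h(\cdot)$ and mean $\bar h$.

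**Condition 3.2 (Iterates).** $T$ is fixed. The iterates are deterministic and have $o(p)$ nonzero entries. The function $\ddot\psi$ is bounded, the residuals $y_i-\dot\psi(\bar x_i^\top b_t)$ have bounded second moments, and
$$\lim_{\epsilon\downarrow0}\ \limsup_{p}\ \sup_{v:\,v^\top\Sigma v=1}\mathbb P(|v^\top w_1|\le\epsilon)=0.\tag{2}$$

**Condition 3.3 (Regime).** $\sigma\ge1$, $\mathcal C\to\infty$, and $n/(p\,\mathcal C)\to\alpha\in(0,\infty)$.

Condition 3.1 lets every block have its own law. It accommodates the thresholded Gaussian blocks simulated by Li, Cai and Duan when allele frequencies are bounded away from zero. Requirement (2) always holds in the linear model, and Corollary 3.3 verifies it for logistic regression. Data-dependent iterates are considered in Corollary 3.4.

**Theorem 3.1 (Information in the transcript).** *Under Conditions 3.1–3.3,*
$$\frac{I(\mathcal D;\mathcal T)}{p^2\,\mathcal C}\longrightarrow\Phi(\alpha):=\min_{0\le\kappa\le1}\left\{\alpha\int_0^\kappa h(u)\,du+\frac{1-\kappa^2}{2}\right\}.\tag{3}$$
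*Moreover, every minimizer $\kappa$ satisfies $H(Z^{(\kappa)}\mid\mathcal T)=o(np)$, even if the gradients are withheld.*

The two terms in (3) correspond to a way of describing the Hessians. One specifies the first $\kappa p$ coordinates of every record, and then lists the entries that involve any other coordinate. The theorem says that the best such description is asymptotically optimal.

### 3.1 Disclosure of an individual record

The function $\Phi$ is concave, and distinct minimizers give distinct supergradients. The minimizer is therefore unique for all but countably many $\alpha$.

**Theorem 3.2 (The disclosed part).** *Assume Conditions 3.1–3.3, and suppose that (3) has a unique minimizer $\kappa^*$. Then*
$$H\big(z_1^{(\kappa^*)}\mid\mathcal T\big)=o(p)\qquad\text{and}\qquad I\big(x_1;\mathcal T\mid z_1^{(\kappa^*)}\big)=o(p).$$

These statements have a direct meaning for a recipient who already knows a small part of a patient's genotype.

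**Corollary 3.1 (Attribute inference).** *In the setting of Theorem 3.2, suppose that each block of $x_1$ is known to the recipient independently with a fixed probability $\epsilon>0$.*

*(a) With probability tending to one, the recipient can reconstruct $z_1^{(\kappa^*)}$ on all but $o(p)$ blocks.*

*(b) If the recipient is also given $z_1^{(\kappa^*)}$, the transcript increases the optimal expected number of correctly guessed genotypes by only $o(p)$.*

We next locate the boundaries of the disclosure regimes. Define
$$\alpha_-=\inf_{\kappa<1}\frac{1-\kappa^2}{2\int_\kappa^1h},\qquad \alpha_+=\sup_{\kappa>0}\frac{\kappa^2}{2\int_0^\kappa h}.$$

**Corollary 3.2 (Thresholds).** *Assume Conditions 3.1–3.3. If $\alpha<\alpha_-$, then $H(x_1\mid\mathcal T)=o(p)$. If $\alpha>\alpha_+$, then $I(x_1;\mathcal T)=o(p)$. If $\alpha_-<\alpha<\alpha_+$, every minimizer in (3) lies in $(0,1)$. Furthermore, if*
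$$\int_0^\kappa h\ge\kappa^2\bar h\quad\text{for all }\kappa\in[0,1],\tag{4}$$
*then $\alpha_-=\alpha_+=1/(2\bar h)$. Otherwise $\alpha_-<1/(2\bar h)<\alpha_+$.*

Thus the counting rule (1) is correct exactly when (4) holds. When (4) fails, some cells larger than (1) suffer substantial disclosure, while some smaller cells are only partly disclosed.

### 3.2 The effect of rounds and noise

**Corollary 3.3 (Converging logistic iterates).** *In logistic regression, suppose that $\epsilon_t^2=\mathbb E\{\bar x_1^\top(b_t-b_T)\}^2$ is positive and tends to zero for each $t<T$. Put $\zeta_t=\bar x_1^\top(b_t-b_T)/\epsilon_t$ for $t<T$, and $\zeta_T=\bar x_1^\top b_T$. If $\zeta$ converges in law to a distribution with a density, then (2) holds and*
$$\mathcal C=\tfrac12\log(1+n/\sigma^2)+\tfrac12\sum_{t<T}\log(1+n\epsilon_t^2/\sigma^2)+O(1).$$

For example, take $\sigma=p^\gamma$ with $0\le\gamma<1/2$, and $\epsilon_t=p^{-\theta_t}$. The two critical cell sizes are then
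$$n_\pm\sim\alpha_\pm\Big\{\tfrac12-\gamma+\sum_{t<T}\big(\tfrac12-\gamma-\theta_t\big)_+\Big\}\,p\log p.$$
Noise of this magnitude changes only the constant. A round has no first-order cost once its iterate is within $\sigma/\sqrt n$ of the last one in prediction norm.

**Corollary 3.4 (Data-dependent iterates).** *Let $\mathcal B_p$ be a set of $e^{o(n)}$ sequences $(b_1,\dots,b_T)$. Suppose that Conditions 3.1–3.3 hold, with the same $\alpha$, along every deterministic selection from these sets. Let the iterates be chosen from $\mathcal B_p$ by any rule, and include them in $\mathcal T$. Then $H(Z^{(\kappa)}\mid\mathcal T)=o(np)$ for every minimizer $\kappa$ in (3).*

The bound on $|\mathcal B_p|$ holds for $s$-sparse iterates stored with $O(\log p)$ bits per entry when $s\log p=o(n)$.

## 4 Application to three genotype designs

A Hardy–Weinberg variant of allele frequency $f$ has entropy
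$$-2f\log f-2(1-f)\log(1-f)-2f(1-f)\log2.$$

*Uniform allele frequencies.* Let the variants be independent, with frequencies spread uniformly over $[f_0,1/2]$, where $f_0>0$. The entropy above is increasing and concave on this interval, so $h(\kappa u)\ge\kappa h(u)$. Integrating gives (4), and disclosure is all-or-nothing.

*Rare and common variants.* Suppose that half of the slopes equal $h'$ and half equal $h''>3h'$. The objective in (3) is strictly concave on each half of $[0,1]$, so only $\kappa=0,\tfrac12,1$ compete. Hence $\alpha_-=3/(4h'')$ and $\alpha_+=1/(4h')$. For independent variants of frequencies $0.02$ and $0.4$, we have $h'\approx0.169$ and $h''\approx1.013$. The counting rule predicts a single threshold at $0.85$. The actual behavior is as follows.

| $\alpha=n/(p\,\mathcal C)$ | Disclosed part of each record |
|---|---|
| below $0.74$ | all variants |
| between $0.74$ and $1.48$ | the rare variants |
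| above $1.48$ | none |

*Linked common variants.* Take independent pairs of variants of frequency $1/2$. Within a pair, let the second genotype copy the first with probability $0.95$ and be drawn afresh otherwise. The slopes are about $0.176$ and $1.022$, and the first layer is the difference of the two genotypes. For $\alpha$ between about $0.73$ and $1.42$, the transcript discloses these differences and almost nothing further. LD can therefore cause partial disclosure even when all marginal distributions are equal.

## 5 Discussion

The disclosure comes from Hessian entries linking *different* LD blocks, even though those blocks are independent in the population. Li, Cai and Duan suggest saving communication by sending only gradients, or only the diagonal blocks of the Hessian. These options also reduce disclosure. By (A.1) below, either carries $O(p\log p)$ nats in total, and hence $O(p\log p/n)$ nats per record.

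Our results are information-theoretic and asymptotic. They supply neither an efficient attack nor a numerical guarantee at a given $p$. Information of order $o(p)$ may still suffice to detect membership. The upper bounds require $\sigma\ge1$, so exact logistic Hessians may disclose more. Finally, for data-dependent iterates we have proved the cell-level statement of Corollary 3.4, but not the record-level statements of Theorem 3.2.

## Appendix A. Preliminary lemmas

If $N\sim\mathcal N(0,\Omega)$ is independent of $(V,\mathcal F)$, the Gaussian maximum entropy bound gives
$$I(V;V+N\mid\mathcal F)\le\tfrac12\log\det\{I+\Omega^{-1}\mathbb E\operatorname{Cov}(V\mid\mathcal F)\}.\tag{A.1}$$
The left side is the conditional differential entropy of $V+N$ minus the entropy of $N$. It is therefore subadditive over observations with independent noises. It can only decrease when $\mathcal F$ is enlarged, provided $N$ remains independent. We also use
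$$|\mathcal C(\theta r)-\mathcal C(r)|\le\tfrac T2|\log\theta|,\qquad \mathcal C(r)\le\tfrac T2\log(1+Cr).\tag{A.2}$$
In particular, $p\ll n=O(p\log p)$.

**Proof of Lemma 2.1.** Put $f(V)=H(\Pi_Vx_J)$. Call $V$ *admissible* if $V^\perp$ is spanned by vectors in $\{-2,\dots,2\}^J$. There are finitely many admissible subspaces. Every $V$ lies in an admissible subspace that induces the same partition of $\{0,1,2\}^J$.

Start with $V_0=0$, and choose $V_a\supsetneq V_{a-1}$ to minimize
$$\frac{f(V)-f(V_{a-1})}{\dim V-\dim V_{a-1}}.$$
We may choose $V_a$ admissible. Let $\lambda_a$ be the minimum, and take $V_a\cap V_{a-1}^\perp$ as the $a$th layer. Testing $V_{a+1}$ at step $a$ shows that $\lambda_a\le\lambda_{a+1}$. Testing $V_a\cap U^\perp$ gives (b).

For any $V$, let $k_a=\dim(V\cap V_a)-\dim(V\cap V_{a-1})$. Since conditioning reduces entropy,
$$f(V\cap V_a)-f(V\cap V_{a-1})\ge f((V\cap V_a)+V_{a-1})-f(V_{a-1})\ge\lambda_ak_a.$$
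Thus $e_J(k)$ is at least the sum of the $k$ smallest $\lambda_a$, counted with multiplicity, with equality at each $k=\dim V_a$. This identifies the convex minorant. Every nonzero projection takes at least two values of probability at least $\pi_0$, so $c\le\lambda_a\le d\log3$. This proves (a).

Refine the flag to a complete admissible flag by adding generators to the orthogonal complements one at a time. Choose an orthonormal basis adapted to it. For each $j$, some vector in $\{-2,\dots,2\}^J$ is orthogonal to the first $j-1$ basis vectors but not to the $j$th. It is the difference of two genotype patterns, which gives the second claim in (c). The covariance bound holds because every pattern has probability at least $\pi_0$. ∎

**Lemma A.1 (Small balls).** *If $V$ is a sum of independent, uniformly bounded vectors of bounded dimension, then*
$$\mathbb Ee^{-\|V\|^2/4}\le C\det(I+\operatorname{Cov}V)^{-1/2}.$$

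*Proof.* Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) states that
$$\sup_v\mathbb P(\|V-v\|\le1)\le C_\epsilon\int_{\|\theta\|\le\epsilon}|\mathbb Ee^{\mathrm i\theta^\top V}|\,d\theta.$$
For a sufficiently small constant $\epsilon$, each summand $V_i$ and an independent copy $V_i'$ satisfy
$$|\mathbb Ee^{\mathrm i\theta^\top V_i}|^2=\mathbb E\cos\{\theta^\top(V_i-V_i')\}\le e^{-c\operatorname{Var}(\theta^\top V_i)}.$$
The integral is thus at most $C\int\exp\{-c\,\theta^\top(I+\operatorname{Cov}V)\theta\}\,d\theta$. Evaluate it, and sum over a lattice of unit balls covering the space. ∎

The next lemma shows that random linear measurements extract a proportional share of whatever entropy remains in a layer.

**Lemma A.2 (Hashing).** *Let $Y$ be the $r\times|g|$ matrix of a layer $g$ for $r$ records, where $r\to\infty$. Let $\mathcal F$ contain their weights and their earlier layers in the same block. Let $\Lambda$ be a nonempty index set divided into groups of size at most $d$.*

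*Suppose that, given $\mathcal F$, the array $\xi=(\xi_{il})_{i\le r,\,l\in\Lambda}$ is independent of $Y$. Suppose also that its subvectors, one for each record and group, are conditionally independent and uniformly bounded, with conditional covariances at least $cI$. Define*
$$O_l=\sum_{i\le r}\xi_{il}\,w_iY_i^\top+N_l,$$
*where the columns of the $N_l$ are independent $\mathcal N(0,\Omega_l)$ noises with $\Omega_l\succeq I$. If*
$$0\le a\le\min\Big\{rh_g,\ |\Lambda|\mathcal C,\ \sum_l\tfrac12\log\det(I+r\Omega_l^{-1}\Sigma)+O(|\Lambda|)\Big\},$$
*then*
$$I(Y;O\mid\mathcal F,\xi)\ge\frac a{rh_g}H(Y\mid\mathcal F)-o(|\Lambda|\mathcal C).$$
*The error is uniform once $r$ is bounded below by a given sequence tending to infinity.*

*Proof.* Fix a small $\delta>0$. For a difference $\Delta$ of two possible values of $Y$, let $U(\Delta)$ be the span of the vectors that occur as at least $\delta r$ rows of $\Delta$. Both the rows and these subspaces come from fixed finite lists.

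*Step 1: collisions.* Slabs in $\mathbb R^T$ have bounded VC dimension. By (2) and the uniform law of large numbers, there is an event $\mathcal W\in\mathcal F$ of probability $1-o(1)$ on which
$$\sum_{i\in R}w_iw_i^\top\succeq c_\delta r\Sigma\quad\text{whenever }|R|\ge\delta r.$$
On $\mathcal W$ it follows that
$$\sum_i\Delta_i\Delta_i^\top\otimes w_iw_i^\top\succeq c_\delta' r\,\Pi_{U(\Delta)}\otimes\Sigma.$$
Whiten the noise and write the observation as $\Gamma Y+N$, where $\Gamma$ is linear. Applying Lemma A.1 to each group of $\Lambda$ gives, on $\mathcal W$,
$$k(\Delta):=\mathbb E\big[e^{-\|\Gamma\Delta\|^2/4}\mid\mathcal F\big]\le\exp\{-a\dim U(\Delta)+C_\delta|\Lambda|\}.$$
In the Gaussian likelihood ratio, use $\|N+v\|^2\ge\|v\|^2/2-\|N\|^2$ and then Jensen's inequality in $\xi$. This yields
$$I(Y;O\mid\mathcal F,\xi)\ge-\mathbb E\log\sum_{y'}\mathbb P(y'\mid\mathcal F)\,k(Y-y')-C|\Lambda|.\tag{A.3}$$

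*Step 2: the mass of each type of competitor.* Define
$$\imath=-\log\mathbb P(Y\mid\mathcal F),\qquad \pi_U=\sum_{y':\,U(Y-y')=U}\mathbb P(y'\mid\mathcal F).$$
Let $\omega_U(y)$ be the product, over records, of the conditional probability of $y_i$ under the block law, given $y_i\bmod U$ and the earlier layers.

If $U(y-y')=U$, then $y$ and $y'$ agree modulo $U$ outside $C\delta r$ rows. For fixed $y'$, this leaves at most $e^{\epsilon r}$ values of $y\bmod U$, where $\epsilon=C\delta\log(1/\delta)$. For each such value, $\omega_U$ sums to at most one. Hence
$$\mathbb E[\pi_U\,\omega_U(Y)\,e^{\imath}]\le e^{\epsilon r},$$
and so $\mathbb E(\log\pi_U+\log\omega_U(Y)+\imath-\epsilon r)_+\le1$.

By Lemma 2.1(b), $-\log\omega_U(Y)$ is a sum of $r$ bounded i.i.d. variables with mean at most $h_g\dim U$. There is therefore a variable $E\ge0$ with $\mathbb EE\le\epsilon r+O(\sqrt r)$ such that, for all $U$,
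$$-\log\pi_U\ge\imath-rh_g\dim U-E.$$
Since $-\log\pi_U\ge0$ and $a\le rh_g$, we obtain
$$-\log\pi_U+a\dim U\ge\frac a{rh_g}(\imath-E).$$

Insert this into (A.3) on $\mathcal W$. On its complement use $k\le1$ and $\mathbb E[\imath\mid\mathcal F]\le Cr$. The total error is at most $C\epsilon a+o(a)+C_\delta|\Lambda|$. The claim follows because $\mathcal C\to\infty$ and $\delta$ is arbitrary. ∎

We divide the capacity of each entry using weights of the form introduced by Bradley and Terry (1952).

**Lemma A.3 (Monotone allocation).** *Let $q\ge2$ and $0<s_1\le\dots\le s_q$. There are $a_{jl}\ge0$, depending on $(j,l)$ only through $(s_j,s_l)$, such that*

*(i) $a_{jl}+a_{lj}\le\mathcal C$ and $\sum_la_{jl}\le s_j$;*

*(ii) $a_{lj}$ is nondecreasing in $l$;*

*(iii) $\sum_{j,l}a_{jl}\ge\min_{0\le k\le q}\{\sum_{j\le k}s_j+\mathcal C(q^2-k^2)/2\}-q\,\mathcal C$.*

*Proof.* For $\lambda\in[0,q^{q+1}]^q$, let $\Psi_j(\lambda)$ be the largest $v\in[0,q^{q+1}]$ with $\sum_l\mathcal Cv/(1+v+\lambda_l)\le s_j$. The map $\Psi$ is monotone, so it has a fixed point $\lambda$ by the Knaster–Tarski theorem. At this point, $\lambda_j$ is a nondecreasing function of $s_j$. Set
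$$a_{jl}=\mathcal C\lambda_j/(1+\lambda_j+\lambda_l).$$
Then (i) and (ii) hold.

One of the intervals $(q^i,q^{i+1})$, $0\le i\le q$, contains no $\lambda_j$. Let $k$ count the $\lambda_j\le q^i$. For $j\le k$ we have $\sum_la_{jl}=s_j$. For $l\le k<j$ we have $a_{jl}\ge\mathcal Cq/(q+2)$, and for $j,l>k$ the same bound holds for $a_{jl}+a_{lj}$. Summing gives (iii). ∎

## Appendix B. Proof of Theorem 3.1

Call a block *active* if it meets the support of an iterate. The active blocks contain $o(p)$ variants, have total entropy $o(np)$ over the cell, and determine the weights. Rotate the Hessians into the coordinates of Section 2.3. This preserves the law of the noise. An off-diagonal entry, collected over all rounds, becomes
$$G_{jl}=\sum_iw_iz_{ij}z_{il}+\sigma N_{jl}\in\mathbb R^T.$$

### B.1 Upper bound

Condition on the active blocks and on $Z^{(\kappa)}$. This costs at most $np\int_0^\kappa h+o(np)$ nats. Entries with both indices in $z^{(\kappa)}$ now carry no information.

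There are $(1-\kappa^2)p^2/2+O(p)$ other entries. The records remain conditionally independent, so the signal in each entry has expected conditional covariance at most $Cn\Sigma$. By (A.1) and (A.2), each carries at most $\mathcal C+O(1)$ nats. The gradients carry $O(p\log p)$ nats. Minimizing over $\kappa$ proves the upper bound in (3).

### B.2 Set-up for the lower bound

Fix $\kappa_0\in(0,1]$. Let $K$ be the coordinates of $z^{(\kappa_0)}$ outside the active blocks. Below, a block means its nonempty intersection with $K$, which consists of initial layers of the original block. These coordinates are independent of the weights. **Until the last paragraph of this appendix, all information quantities are conditional on the weights.**

For a union $A$ of blocks and $m$ records, let $Z_A$ be their data. Let $G(m,A)$ consist of the entries whose indices lie in different blocks of $A$, and put $F(m,A)=I(Z_A;G(m,A))$. We will prove
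$$\liminf\frac{F(n,K)}{p^2\mathcal C}\ge\min_{\kappa\le\kappa_0}\left\{\alpha\int_0^\kappa h+\frac{\kappa_0^2-\kappa^2}2\right\}.\tag{B.1}$$

For a coordinate $l$ in a layer $g\subset A$, define the remaining fraction of entropy
$$\rho_l(m,A)=\frac{H(z_{1,g}\mid z_{1,<g},\,G(m,A))}{|g|h_g}\in[0,1],$$
where $<g$ now refers to all earlier layers in $A$. Revealing a record lets us subtract its contribution from $G$, so $\rho_l$ is nondecreasing in $m$. The same observation and the chain rule give
$$F(m,A)-F(m-1,A)=I(z_{1,A};G(m,A))=\sum_{l\in A}h_l\{1-\rho_l(m,A)\}.\tag{B.2}$$

Fix a small $\eta<\pi_0/4$ and set $r_0=\lfloor\eta^2n\rfloor$. Apply Lemma A.3 on $K$ with $s_j=nh_j$, and round each $a_{jl}$ down to a multiple of $\eta\mathcal C$. Properties (i) and (ii) persist, and the total decreases by at most $\eta p^2\mathcal C$. Error terms written as $O(1)$, $O(p)$ or $o(\cdot)$ may depend on $\eta$.

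### B.3 Adding one block

**Lemma B.1.** *Let $\eta n\le m\le2n$. Let $J$ be a block outside $A$ with $\sum_{l\in A}a_{jl}\le mh_j$ for every $j\in J$. Then, uniformly,*
$$F(m,A\cup J)-F(m,A)\ge\sum_{j\in J}\sum_{l\in A}\{a_{jl}+a_{lj}\,\rho_l(m-r_0,A)\}-o(p\,\mathcal C).$$

*Proof.* Write $G=G(m,A)$ and $Z=Z_{A\cup J}$. The left side is the information about $Z$ in the entries $(G_{jl})_{j\in J,\,l\in A}$, given $G$.

Adding and subtracting an independent $\mathcal N(0,\sigma^2I)$ vector turns each new entry into two copies with independent noises of covariance $2\sigma^2I$. Call one the *fine copy*. Let $\tau$ be the inverse of $r\mapsto\mathcal C(r)$. Add further independent Gaussian noise of covariance $\tau(\mathcal C-a_{jl})\Sigma$ to the other, and call the result the *coarse copy*. By data processing, it suffices to bound the information in these copies from below.

We take the layers $f$ of $J$ in order, and for each we reveal:

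1. all coarse copies with first index in $f$;
2. for each $j\in f$ in order, and each $a=\eta\mathcal C,2\eta\mathcal C,\dots$ up to $\mathcal C$, the fine copies $(j,l)$ with $l\in A_a:=\{l\in A:a_{lj}=a\}$.

The number of stages is bounded. We bound each term of the resulting chain rule.

*Coarse stage.* Condition further on $Z_A$ and the layers of $J$ before $f$. The past observations then carry no additional information. By (A.2), the noise covariance $\Omega_l$ of a coarse copy satisfies
$$\tfrac12\log\det(I+m\Omega_l^{-1}\Sigma)\ge\mathcal C(m/2)-(\mathcal C-a_{jl})\ge a_{jl}-O(1).$$
Apply Lemma A.2 with $Y=Z_f$, $\xi=Z_A$, $r=m$ and $a=\sum_{l\in A}a_{jl}$, which is the same for all $j\in f$. The conditional entropy of $Y$ is $m|f|h_f$. This stage therefore contributes at least
$$\sum_{j\in f}\sum_{l\in A}a_{jl}-o(p\,\mathcal C).$$

*Fine stage $(j,a)$.* By (ii), $A_a$ is an interval of layers of $A$. Let $A_-$ be the layers before it. Put $r=\lfloor\eta^2\tau(a)\rfloor\le r_0$. By (A.2),
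$$\mathcal C(r)\ge a-O(1),\qquad r/\mathcal C\to\infty.$$

Condition on the coordinates of $J$ before $j$. With probability $1-o(1)$, at least $r$ records have the value $v_j$ of Lemma 2.1(c). On the complementary event we use the lower bound zero. Otherwise, let $B$ be the first $r$ such records. This choice is independent of $Z_A$ and the weights.

Split each past or current copy with first index $j'\ge j$ into two parts. Its *outer part* is the sum over $i\notin B$ plus noise of covariance $\sigma^2I$. Its *inner part* is the sum over $i\in B$ plus the remaining, independent noise. Define:

- $\mathcal R$: all outer parts, and all past copies with first index less than $j$;
- $\mathcal Q=(G,\ Z_J,\ Z_{B,A_-},\ \mathcal R)$;
- $\mathcal E$: the inner parts of the past copies;
- $O^B$: the inner parts of the current copies.

The past is a function of $(\mathcal Q,\mathcal E)$. Condition on this pair and subtract the known outer parts. The change in noise entropy is $O(p)$, and $O^B$ and $\mathcal E$ are independent given $(Z,\mathcal Q)$. The contribution of this stage is thus at least
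$$I(Z;O^B\mid\mathcal Q)-I(Z;\mathcal E\mid\mathcal Q)-O(p).\tag{B.3}$$

We claim that $I(Z;\mathcal E\mid\mathcal Q)=O(p)$. For $l\in A_-$, the signal of an inner part is determined by $\mathcal Q$. Every other member of $\mathcal E$ comes from a coarse copy $(j',l)$ with $j'\in f$. For these, (i) and (ii) give
$$\mathcal C-a_{j'l}\ge a_{lj'}=a_{lj}\ge a.$$
Its noise covariance is therefore at least $\sigma^2I+r\Sigma$, while its signal has expected conditional covariance at most $Cr\Sigma$. By (A.1) it carries $O(1)$ nats, which proves the claim.

For the first term in (B.3), the chain rule and further conditioning give
$$I(Z;O^B\mid\mathcal Q)\ge\sum_{g\subset A_a}I(Z_{B,g};O_g^B\mid\mathcal Q,Z_{B,<g}).$$
Under our conditioning, the variables $(z_{ij'})_{i\in B,\ j'\in J,\ j'\ge j}$ are independent of $Z_A$, the weights and the rest of $\mathcal Q$. We may thus apply Lemma A.2 to each summand with $|\Lambda|=1$ and $\xi_i=z_{ij}$. The sum is at least
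$$\sum_{g\subset A_a}\frac a{rh_g}H(Z_{B,g}\mid\mathcal Q,Z_{B,<g})-o(p\,\mathcal C).\tag{B.4}$$

Removing $\mathcal R$ from the conditioning increases the sum of these entropies by
$$I(Z_{B,A_a};\mathcal R\mid G,Z_J,Z_{B,A_-})=O(p\,\mathcal C),$$
again by (A.1). The effect on (B.4) is $O(p\,\mathcal C^2/r)=o(p\,\mathcal C)$. We can then drop $Z_J$ by independence.

Finally, expand each entropy over the records in $B$, and condition each term on all the other records of $B$. This gives
$$H(Z_{B,g}\mid G,Z_{B,<g})\ge rh_g\sum_{l\in g}\rho_l(m-r_0,A).$$
The fine stage thus contributes at least $\sum_{l\in A_a}a_{lj}\,\rho_l(m-r_0,A)-o(p\,\mathcal C)$. Summing over stages proves the lemma. ∎

### B.4 Adding blocks and records together

Put the $M\asymp p$ blocks in uniformly random order $J_1,\dots,J_M$, and let $A_k$ be the union of the first $k$. Set $\nu=\lceil n/M\rceil$ and $u_0=\lceil\eta n\rceil$. Draw $u$ independently and uniformly from $\{u_0,\dots,2u_0-1\}$, and put $m_k=u+k\nu$.

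Write $R_j=\sum_la_{jl}$, so that $R_j\le nh_j$. Call $A_k$ *balanced* if
$$\Big|\sum_{l\in A_k}a_{jl}-\frac kMR_j\Big|\le p^{2/3}\mathcal C\quad\text{for all }j\in K.$$
By Hoeffding's inequality for sampling without replacement, this fails with probability at most $2pe^{-cp^{1/3}}$. On that negligible event we use only the monotonicity of $F$.

If $A=A_k$ is balanced, Lemma B.1 applies with $J=J_{k+1}$ and $m=m_{k+1}$. First add $\nu$ records, using (B.2), and then add $J$. We obtain
$$\begin{aligned}F(m_{k+1},A_{k+1})-F(m_k,A_k)\ge{}&\sum_{j\in J,\,l\in A}(a_{jl}+a_{lj})\\&+\sum_{l\in A}\Big(\nu h_l-\sum_{j\in J}a_{lj}\Big)\{1-\rho_l(m,A)\}\\&-\sum_{j\in J,\,l\in A}a_{lj}\{\rho_l(m,A)-\rho_l(m-r_0,A)\}-o(p\,\mathcal C).\end{aligned}$$
Take expectations and sum over $k$. The first line sums to $\sum_{j,l}a_{jl}-O(p\,\mathcal C)$, since only pairs within a block are omitted.

In the second line, $\rho_l(m,A)$ does not depend on which block comes next. By balance,
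$$\mathbb E\Big[\sum_{j\in J}a_{lj}\ \Big|\ A,u\Big]\le\frac{R_l}M+\frac{p^{2/3}\mathcal C}{M-k}\le\nu h_l+\frac{p^{2/3}\mathcal C}{M-k}.$$
This line therefore contributes at least $-O(p^{5/3}\mathcal C\log p)$ in total.

In the third line, $\rho_l$ is monotone with values in $[0,1]$. The average of each difference over $u$ is thus at most $r_0/u_0\le\eta$. This line contributes at least $-d\eta p^2\mathcal C-o(p^2\mathcal C)$.

Since $m_M\le n+M+2u_0$, removing the surplus records costs at most $C\eta p^2\mathcal C+o(p^2\mathcal C)$ by (B.2), with $C$ independent of $\eta$. Apply Lemma A.3(iii) and let $\eta\downarrow0$. This proves (B.1).

Taking $\kappa_0=1$ gives the lower bound in (3), because $I(\mathcal D;\mathcal T)\ge F(n,K)$. If $\kappa_0>0$ is a minimizer in (3), the minimum in (B.1) is attained at $\kappa_0$, so $F(n,K)\ge H(Z_K)-o(np)$. The active blocks have entropy $o(np)$, and hence $Z^{(\kappa_0)}$ has entropy $o(np)$ given the noisy Hessians. The case $\kappa_0=0$ is trivial. ∎

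## Appendix C. Proofs of the remaining results

**Proof of Theorem 3.2.** Write $\mathcal I(n)=I(\mathcal D;\mathcal T_n)$. As in (B.2), the increment $\mathcal I(n)-\mathcal I(n-1)$ equals $I((x_1,y_1);\mathcal T_n)$ and is nonincreasing in $n$.

Take $n'=\lfloor(1-\epsilon)n\rfloor$, and let $\kappa'$ be a minimizer at $(1-\epsilon)\alpha$. By (A.2), Theorem 3.1 applies at both sample sizes. Therefore
$$I(x_1;\mathcal T_n)\le\frac{\mathcal I(n)-\mathcal I(n')}{n-n'}\le p\int_0^{\kappa'}h+o(p).\tag{C.1}$$

Next take $n''=\lceil(1+\epsilon)n\rceil$, and let $\kappa''$ be a minimizer at $(1+\epsilon)\alpha$. Expand $H(Z^{(\kappa'')}\mid\mathcal T_{n''})$ over records, conditioning each term on the complete earlier records. The first $n''-n$ terms give
$$(n''-n)\,H(z_1^{(\kappa'')}\mid\mathcal T_n)\le H(Z^{(\kappa'')}\mid\mathcal T_{n''})=o(np).$$
By uniqueness, $\kappa'$ and $\kappa''$ tend to $\kappa^*$ as $\epsilon\downarrow0$. The slopes are bounded, so the first assertion follows. It implies $I(z_1^{(\kappa^*)};\mathcal T)=p\int_0^{\kappa^*}h+o(p)$. Subtracting this from (C.1) proves the second. ∎

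**Proof of Corollary 3.1.** By Theorem 3.2 and Markov's inequality, the transcript determines a list of $e^{o(p)}$ vectors containing $z_1^{(\kappa^*)}$ with probability $1-o(1)$. Choose any member consistent with the known blocks. A member that is wrong on at least $\delta p$ blocks is consistent with probability at most $(1-\epsilon)^{\delta p}$. A union bound, for each fixed $\delta>0$, proves (a).

Given $z_1^{(\kappa^*)}$ and the known blocks, the other blocks are independent. Their conditional mutual informations with $\mathcal T$ therefore sum to $o(p)$. Pinsker's inequality and Cauchy–Schwarz give (b). ∎

**Proof of Corollary 3.2.** Compare the objective in (3) with its values at $\kappa=1$ and $\kappa=0$, and apply Theorem 3.2. Each of the equalities $\alpha_-=1/(2\bar h)$ and $\alpha_+=1/(2\bar h)$ is equivalent to (4). ∎

**Proof of Corollary 3.3.** Define $\chi_T=w_{1T}$ and $\chi_t=(w_{1t}-w_{1T})/\epsilon_t$ for $t<T$. By the mean value theorem, $\chi$ has bounded second moments. Writing $\zeta$ also for its limit, $\chi$ converges in law to
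$$\big(\psi'''(\zeta_T)\zeta_1,\ \dots,\ \psi'''(\zeta_T)\zeta_{T-1},\ \ddot\psi(\zeta_T)\big).$$
In the logistic model, $\ddot\psi>0$ and $\psi'''$ vanishes only at zero. The limit therefore gives no mass to any hyperplane through the origin. Compactness of the unit sphere yields (2), together with $cI\preceq\mathbb E\chi\chi^\top\preceq CI$.

Finally, $w_1=P\operatorname{diag}(\epsilon_1,\dots,\epsilon_{T-1},1)\chi$ for a fixed invertible matrix $P$. Taking determinants gives the formula. ∎

**Proof of Corollary 3.4.** Let $X$ be the genotype matrix. For fixed $b\in\mathcal B_p$, let $S_b(X)$ be its exact Hessians rounded to multiples of $\sigma$. Given $S_b(X)$, the noisy Hessians carry $O(p^2)=o(np)$ nats by (A.1). Theorem 3.1 thus gives $H(Z^{(\kappa)}\mid S_b(X))=o(np)$, uniformly in $b$.

Consequently, $S_b(X)$ determines a list of size $e^{o(np)}$ that contains $Z^{(\kappa)}$ with probability at least $1/2$. Call $X$ *successful for $b$* when this happens.

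Fix $\epsilon>0$. By the bounded differences inequality, except with probability $e^{-c\epsilon^2n}$, changing at most $\epsilon n$ rows turns $X$ into a successful matrix $X'$. A union bound makes this true for all $b\in\mathcal B_p$ simultaneously, with probability $1-o(1)$.

On this event, the transcript and the following three items determine $Z^{(\kappa)}$:

1. The positions and the old and new values of the changed rows. These cost $O(\epsilon np)+O(n)$ nats.
2. The difference between $S_b(X')$ and the noisy Hessians, after correcting the latter for those rows and rounding. In units of $\sigma$, its entries are integers with bounded second moments, so it costs $O(p^2)$ nats.
3. An index in the list, which costs $o(np)$ nats.

The complementary event contributes $o(np)$. Letting $\epsilon\downarrow0$ completes the proof. ∎
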